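\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\thalb}{\tfrac12}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\newcommand{\gra}{\operatorname{gra}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{{\sffamily A short proof of the coincidence theorem\\
for autoconjugate representers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke, Wang, and Yao proved that three autoconjugate representers of a
continuous linear monotone operator on a reflexive space are the same
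function. Their proof depends on the representation theory of general
maximal monotone operators.

We give a direct proof that needs only the Hahn--Banach theorem. The
Fitzpatrick function, its conjugate, and the common representer are the two
endpoints and the midpoint of a one-parameter family which Fenchel
conjugation reverses. The parallelogram law and one separation of convex
sets then give the whole theorem, including autoconjugacy.
\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{center}
$X$ is a real reflexive Banach space and $A\colon X\to X^*$ is continuous,
linear, and monotone.
\end{center}
We write $\|\cdot\|$ and $\|\cdot\|_*$ for the norms of $X$ and of its dual
$X^*$, and $\scal{\cdot}{\cdot}$ for the pairing. Let $A_+=\thalb(A+A^*)$
and $A_\circ=\thalb(A-A^*)$. Monotonicity of $A$ means that
\begin{equation}
q=q_{A_+}\colon X\to\RR\colon x\mapsto\thalb\scal{x}{A_+x}=\thalb\scal{x}{Ax}
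\end{equation}
is nonnegative. For $F\colon X\times X^*\to\RX$, the Fenchel conjugate with
its arguments exchanged is
\begin{equation}
F^{*\intercal}(x,x^*)=\sup_{(y,y^*)\in X\times X^*}
\scal{y}{x^*}+\scal{x}{y^*}-F(y,y^*).
\end{equation}
One calls $F$ \emph{autoconjugate} if $F^{*\intercal}=F$, and a
\emph{representer} for $A$ if $F(x,x^*)=\scal{x}{x^*}$ holds exactly when
$x^*=Ax$.

\begin{definition}\label{d:all}
The \emph{Fitzpatrick function} {\rm\cite{Fitz}} associated with $A$ is
\begin{equation}\label{e:F}
F_A(x,x^*)=\sup_{y\in X}\;\scal{y}{x^*}+\scal{x}{Ay}-\scal{y}{Ay}.
\end{equation}
The functions of Penot--Z\u{a}linescu {\rm\cite{PZ}}, Bauschke--Wang
{\rm\cite{BW}}, and Ghoussoub {\rm\cite{Gh}} are, in this order,
\begin{align}
\mathcal A_A(x,x^*)&=\inf_{y^*}\;\thalb F_A(x,x^*+y^*)
 +\thalb F_A^{*\intercal}(x,x^*-y^*),\label{e:A}\\
\mathcal B_A(x,x^*)&=\inf_{y,y^*}\;\thalb F_A(x+y,x^*+y^*)
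 +\thalb F_A^{*\intercal}(x-y,x^*-y^*)
 +\thalb\|y\|^2+\thalb\|y^*\|_*^2,\label{e:B}\\
\mathcal C_A(x,x^*)&=q(x)+q^*(x^*-A_\circ x),\label{e:C}
\end{align}
where $y$ ranges over $X$ and $y^*$ over $X^*$.
\end{definition}

Bauschke, Wang, and Yao \cite[Theorem~3.1]{BWY} showed that
$\mathcal A_A$, $\mathcal B_A$, and $\mathcal C_A$ all equal
\begin{equation}\label{e:common}
(x,x^*)\mapsto\scal{x}{x^*}+q^*(x^*-Ax).
\end{equation}
Theirs is the only earlier proof known to us. Its computations identify
$\mathcal A_A$ and $\mathcal C_A$, but for $\mathcal B_A$ they give only
the estimate $\mathcal B_A\geq\mathcal A_A$. Equality is then inferred from
the principle that comparable autoconjugate functions are equal. To apply
it, the authors import two theorems on general maximal monotone operators:
the autoconjugacy of $\mathcal A_A$ under a constraint qualification
\cite{PZ}, and that of $\mathcal B_A$ \cite{BW}. Their proof that
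$\mathcal C_A$ is autoconjugate goes through the bivariate
Attouch--Br\'ezis theorem of Simons and Z\u{a}linescu \cite{SZ05}.

We use none of these results. A single conjugation
(Proposition~\ref{p:family}) yields $F_A$, $F_A^{*\intercal}$, and the
autoconjugacy of \eqref{e:common} at the same time. The parallelogram law
then evaluates $\mathcal A_A$ and $\mathcal B_A$ together, and leaves an
exact remainder for $\mathcal B_A$. A single separation
(Proposition~\ref{p:zero}) shows that this remainder is zero. That the
three functions are autoconjugate representers thus becomes part of the
conclusion. We rely on the following form of the Hahn--Banach theorem.

\begin{fact}[separation]\label{f:sep}
{\rm(See \cite[Theorem~3.4(a)]{Rudin}.)}
Let $U$ and $V$ be disjoint nonempty convex subsets of a real normed space,
with $U$ open. Then there are a continuous linear functional $\ell$ and
$\alpha\in\RR$ such that $\ell<\alpha$ on $U$ and $\ell\geq\alpha$ on $V$.
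\end{fact}

Section~\ref{s:aux} contains the two propositions, and the theorem follows
in Section~\ref{s:coin}. Section~\ref{s:obs}, which the proof does not use,
explains why the separation step is needed and gives the sources of the
ingredients.

As usual, $f^*(x^*)=\sup_{x\in X}\scal{x}{x^*}-f(x)$ is the Fenchel
conjugate of $f$, $\gra A$ is the graph of $A$, and the indicator function
$\iota_S$ is $0$ on $S$ and $+\infty$ elsewhere.

\section{Auxiliary Results}\label{s:aux}

For all $x$ and $u$ in $X$,
\begin{equation}\label{e:expand}
q(x+u)=q(x)+\scal{u}{A_+x}+q(u).
\end{equation}
Since $q(u)\geq0$, the function $q$ is the supremum of its continuous
affine tangents. Hence $q$ is convex, and $(\lambda q)^{**}=\lambda q$ for
every $\lambda\geq0$. For $\lambda\in[0,2]$, put
\begin{equation}\label{e:H}
H_\lambda\colon X\times X^*\to\RX\colon
(x,x^*)\mapsto\scal{x}{x^*}+(\lambda q)^*(x^*-Ax).
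\end{equation}
Then $H_0=\scal{\cdot}{\cdot}+\iota_{\gra A}$, and $H_1$ is the function
\eqref{e:common}.

\begin{proposition}\label{p:family}
Let $\lambda\in[0,2]$. Then $H_\lambda^{*\intercal}=H_{2-\lambda}$. In
particular,
\begin{equation}\label{e:three}
F_A=H_2,\qquad F_A^{*\intercal}=H_0,\qquad H_1^{*\intercal}=H_1.
\end{equation}
\end{proposition}
\begin{proof}
Fix $(x,x^*)\in X\times X^*$ and put $r=x^*-Ax$. The change of variables
$y=x+u$, $y^*=Ay+u^*$ gives
\begin{align*}
H_\lambda^{*\intercal}(x,x^*)-\scal{x}{x^*}
&=\sup_{y,y^*}\;\scal{y-x}{x^*-y^*}-(\lambda q)^*(y^*-Ay)\\
&=\sup_{u,u^*}\;\scal{u}{r-Au}+\scal{-u}{u^*}-(\lambda q)^*(u^*)\\
&=\sup_{u}\;\scal{u}{r}-2q(u)+\lambda q(-u)
 =\big((2-\lambda)q\big)^*(r).
\end{align*}
Since \eqref{e:F} says that $F_A=H_0^{*\intercal}$, the cases
$\lambda=0,2,1$ yield \eqref{e:three}.
\end{proof}

\begin{proposition}\label{p:zero}
Let $r\in X^*$. Then
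\begin{equation}\label{e:m}
m_A(r):=\inf_{y\in X}\;\scal{y}{r+Ay}+\thalb\|y\|^2+\thalb\|r+Ay\|_*^2=0.
\end{equation}
\end{proposition}
\begin{proof}
Write $m=m_A(r)$. From $\scal{y}{y^*}\geq-\|y\|\|y^*\|_*$ we get
$0\leq m<+\infty$. The function
$f(y)=\scal{y}{r+Ay}+\thalb\|y\|^2$ is convex because $q$ is. Therefore
\[
U=\menge{(y^*,t)}{t>\thalb\|y^*\|_*^2}
\quad\text{and}\quad
V=\menge{(r+Ay,t)}{y\in X,\ t\leq m-f(y)}
\]
are convex subsets of $X^*\times\RR$. They are disjoint by the definition
of $m$, and $U$ is open. Take $\ell$ and $\alpha$ from Fact~\ref{f:sep}. By
reflexivity, $\ell(y^*,t)=\scal{v}{y^*}-\beta t$ for some $v\in X$ and
$\beta\in\RR$. As $(r,m)\in V$ while $(r,t)\in U$ for all large $t$, we
have $\beta>0$, and we rescale so that $\beta=1$. Now compare the supremum
of $\ell$ over $U$ with its value at the point
$\big(r-Av,\,m-f(-v)\big)$ of $V$:
\[
\thalb\|v\|^2=\sup_{y^*}\big(\scal{v}{y^*}-\thalb\|y^*\|_*^2\big)
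\leq\alpha\leq\scal{v}{r-Av}+f(-v)-m=\thalb\|v\|^2-m.
\]
Hence $m\leq0$.
\end{proof}

\section{Coincidence}\label{s:coin}

\begin{theorem}[Bauschke--Wang--Yao]\label{t:main}
For every continuous linear monotone operator $A\colon X\to X^*$ on a real
reflexive Banach space and every $(x,x^*)\in X\times X^*$,
\begin{equation}
\mathcal A_A(x,x^*)=\mathcal B_A(x,x^*)=\mathcal C_A(x,x^*)
=\scal{x}{x^*}+q_{A_+}^*(x^*-Ax).
\end{equation}
This function is an autoconjugate representer for $A$.
\end{theorem}
\begin{proof}
Put $r=x^*-Ax$, so that the right-hand side is
$H_1(x,x^*)=\scal{x}{x^*}+q^*(r)$.

\emph{Claim~1:} $\mathcal A_A=\mathcal B_A=H_1$.\\
Let $(y,y^*)\in X\times X^*$. By \eqref{e:three},
$F_A^{*\intercal}(x-y,x^*-y^*)=+\infty$ unless $y^*=r+Ay$. When
$y^*=r+Ay$, we have $x^*+y^*-A(x+y)=2r$, and \eqref{e:three} gives
\begin{align*}
&\thalb F_A(x+y,x^*+y^*)+\thalb F_A^{*\intercal}(x-y,x^*-y^*)\\
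&\qquad=\thalb\scal{x+y}{x^*+y^*}+\thalb(2q)^*(2r)
  +\thalb\scal{x-y}{x^*-y^*}\\
&\qquad=\scal{x}{x^*}+q^*(r)+\scal{y}{r+Ay}.
\end{align*}
Taking $y=0$, we obtain $\mathcal A_A(x,x^*)=H_1(x,x^*)$. Adding the two
squared norms in \eqref{e:B} and taking the infimum over $y$, we obtain
\begin{equation}\label{e:gap}
\mathcal B_A(x,x^*)=H_1(x,x^*)+m_A(r),
\end{equation}
and $m_A(r)=0$ by Proposition~\ref{p:zero}.

\emph{Claim~2:} $\mathcal C_A=H_1$.\\
Since $x^*-A_\circ x=r+A_+x$, it follows from \eqref{e:expand} that
\begin{align*}
\mathcal C_A(x,x^*)
&=q(x)+\sup_{u}\big(\scal{x+u}{r+A_+x}-q(x+u)\big)\\
&=\scal{x}{r+A_+x}+\sup_u\big(\scal{u}{r}-q(u)\big)
=\scal{x}{x^*}+q^*(r).
\end{align*}

\emph{Claim~3:} $H_1$ is an autoconjugate representer for $A$.\\
Autoconjugacy is contained in \eqref{e:three}. If $r=0$, then
$q^*(r)=-\inf q=0$. If $r\neq0$, choose $u$ with $\scal{u}{r}=1$; then
$q^*(r)\geq t-t^2q(u)>0$ for small $t>0$. Thus
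$H_1(x,x^*)=\scal{x}{x^*}$ if and only if $x^*=Ax$.
\end{proof}

\section{Observations on the Proof}\label{s:obs}

Reflexivity was used only in Proposition~\ref{p:zero}. The identities
$\mathcal A_A=H_1$ and \eqref{e:gap} therefore hold in every Banach space,
with $F^{*\intercal}$ defined on $X\times X^*$ as above. In that
generality the remainder can be positive.

\begin{example}[tail operator]
For this example only, let $X=\ell_1$. Put
$Ay=(\sum_{k\geq n}y_k)_{n\geq1}$ and $e=(1,1,\ldots)\in\ell_\infty$. With
$s=\scal{y}{e}$, we have
$\scal{y}{Ay}=\thalb s^2+\thalb\sum_k y_k^2\geq\thalb s^2$. Hence $A$ is
monotone and $q^*(e)\leq\sup_s(s-\tfrac14s^2)=1$. Moreover,
$\|y\|\geq|s|$, and $\|e+Ay\|_*\geq1$ because $Ay$ is a null sequence. So
$m_A(e)\geq\inf_s(s+s^2+\thalb)=\tfrac14$, and \eqref{e:gap} gives
$\mathcal B_A(0,e)>\mathcal A_A(0,e)$.

The positivity of $m_A(e)$ is known; see Simons
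\cite[Example~2.3]{SiQuasi}. That $\mathcal B_A$ can fail to be
autoconjugate in nonreflexive spaces was shown in
\cite[Example~4.12]{ABMY}.
\end{example}

\begin{remark}
Proposition~\ref{p:zero} asks for no more than the theorem contains.
Indeed, assume Theorem~\ref{t:main}, fix $r\in X^*$, and set
$A_\varepsilon y=Ay+\varepsilon\scal{y}{r}r$ for $0<\varepsilon\leq1$. The
quadratic function $q_\varepsilon$ of $A_\varepsilon$ satisfies
$q_\varepsilon^*(r)\leq1/(2\varepsilon)$, so \eqref{e:gap} at $(0,r)$
forces $m_{A_\varepsilon}(r)=0$. Choose $y_\varepsilon$ attaining this
infimum to within $\varepsilon$. Then
$\thalb\|y_\varepsilon\|^2-\|y_\varepsilon\|\|r\|_*\leq1$, so these points
are bounded and $A_\varepsilon y_\varepsilon-Ay_\varepsilon\to0$. Letting
$\varepsilon\downarrow0$ gives $m_A(r)=0$.
\end{remark}

\begin{remark}
The contribution of this note is the route through the family $H_\lambda$
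and the identity \eqref{e:gap}. Its ingredients have the following
antecedents.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item Formulas equivalent to the first two in \eqref{e:three} appear in
\cite[Proposition~2.3]{BWY}, which builds on \cite{BBW}. The expression of
$F_A$ through $x^*-Ax$ occurs in the proof of
\cite[Proposition~4.13]{BBY}. For symmetric $A$ and $n\geq2$, the function
$H_{n/(n-1)}$ is the Fitzpatrick function of order $n$; see
\cite[Example~4.4]{BBBRW} and \cite[Corollary~3.13]{Yao}.
\item The elimination of $y^*$ in Claim~1, the estimate behind
$m_A\geq0$, and the translation in Claim~2 are already present in
\cite{BWY}.
\item Proposition~\ref{p:zero} is a weak form of the linear case of the
Minty--Browder--Rockafellar surjectivity theorem. Proving such statements
by convex duality is an established technique; see Simons and
Z\u{a}linescu \cite{SZ04}, Ghoussoub \cite{GhLM}, and, for linear
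subspaces, Simons \cite{SiBB}. Yao \cite[Theorem~2.5]{Yao} treats the same
functional by producing a minimizer and applying the subdifferential sum
rule. Only the value of the infimum enters \eqref{e:gap}, so the argument
above needs no minimizer, duality map, or subdifferential calculus.
\end{enumerate}
\end{remark}

\end{document}
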